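# Decentralized Control with a Single Goal: Undecidability and the Role of Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents control separate, fully observable, finite Markov decision processes. Each must reach one absorbing goal state, and the team is done when both have arrived. We show that minimizing the expected completion time is undecidable, even for identical agents with the same initial state and a bounded number of states. We also construct an instance that has optimal policies but no computable one. Both results persist when the agents can communicate at any fixed positive cost, although free communication makes the problem polynomial. The finite-horizon problem with a single goal and uniform action costs, previously classified as P-complete, is shown to be NP-complete. Without communication, both problems have approximation schemes for any number of agents. With costly communication, neither has one unless P = NP. Finally, for teams of any size, a policy that never communicates achieves an expected completion time within a factor of 3.15 of the centralized optimum.

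## 1. Introduction

Decentralized Markov decision processes describe teams whose members share an objective but act on different information. Optimal planning in these models is NEXP-complete over a finite horizon (Bernstein, Givan, Immerman, & Zilberstein, 2002). Over an infinite horizon it is undecidable, as it already is for one agent with partial observability (Madani, Hanks, & Condon, 2003). Much research has therefore looked for restrictions that make planning easier.

We study a very strong restriction. Consider two rovers that must return to their lander. Each knows its own position, neither can obstruct the other, and a rover that arrives waits there. The lander leaves when both are back. The rovers affect each other only because the later one determines the departure time. We show that this interaction can encode arbitrary computation.

Goldman and Zilberstein (2004) classified decentralized problems by independence, goal orientation and information sharing, using the time to meet of two robots as their running example. They showed that independent transitions and observations bring the finite-horizon Dec-MDP down to NP. They placed the subclass with one goal and uniform costs in P (their Lemma 5), and they left open how direct communication affects independent, goal-oriented classes. Later work developed exact algorithms for independent agents (Becker, Zilberstein, Lesser, & Goldman, 2004; Petrik & Zilberstein, 2009) and methods for planning between exchanges of information (Goldman & Zilberstein, 2008). Allen and Zilberstein (2009) showed that small departures from independence restore NEXP-completeness. Our lower bounds keep all the independence assumptions.

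The closest undecidability result is due to Pontiggia, Macák, Andriushchenko, Chiari, and Češka (2025), who treat locally fully observable Dec-MDPs. They require one agent to match the actions of another, which forces it to ignore its observations. We borrow this idea. In their model an additional component reads both trajectories and records any disagreement, so the transitions are dependent. Our model has no such component, and agreement must be enforced through two arrival times alone. Jonáš, Kučera, Kůr, Mačák, and Řehák (2026) study the time until the *first* agent arrives and prove PSPACE-hardness for coordinated agents. Our results imply that their objective is also undecidable for two agents that do not communicate.

This paper makes three contributions. It proves undecidability, noncomputability and NP-completeness for single-goal problems, and shows that every non-additive way of charging for travel time is undecidable (Section 3). It gives approximation algorithms for any number of agents, together with a constant bound on the value of communication (Section 4). It shows that costly communication preserves undecidability and rules out approximation schemes (Section 5).

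## 2. The Single-goal Dec-MDP Model

Agent $i\in\{1,\dots,n\}$ controls a *local process* $\langle S_i,A_i,P_i,s_i^0,g_i\rangle$, where:

- $S_i$ is a finite set of states, with initial state $s_i^0$.
- $A_i$ is a finite set of actions.
- $P_i(s'\mid s,a)$ is a stationary transition function with rational values.
- $g_i\in S_i$ is an absorbing goal state.

The agents move simultaneously. Given their states and actions, their transitions are independent. Each observes its own state, and its policy may be randomized and depend on its whole history. We write $\tau_i$ for the time at which agent $i$ reaches $g_i$. When we describe a state without mentioning a choice, all actions have the same effect there. All our lower bounds use $n=2$.

### 2.1 Objectives

**Definition 1 (Makespan Problem)** *Minimize $E[\max_i\tau_i]$.*

**Definition 2 (Deadline Problem)** *Given a horizon $T$ in unary, a goal reward $J\ge0$ and an action cost $c>0$, maximize*
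$$J\Pr(\max_i\tau_i\le T)-c\sum_i E[\min(\tau_i,T)].$$

Definition 1 is the rovers' problem. Definition 2 is the goal-oriented Dec-MDP of Goldman and Zilberstein (2004) with independent transitions and observations, one global goal and uniform cost. Waiting at the goal is their free NOP action.

### 2.2 Information Sharing

A joint policy is *silent* if each agent uses only its own history. With *communication at cost $\kappa$*, any agent may start an exchange before any step. An exchange reveals the global state to all agents and costs the team $\kappa$ once. Agents may also draw conclusions from the absence of an exchange. Our results remain true if an exchange reveals the entire joint history.

When $\kappa=0$ and $n=2$, both problems are ordinary MDPs on $S_1\times S_2$ and can be solved in polynomial time.

## 3. Single-goal Problems: Complexity Results

All joint policies in this section are silent.

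### 3.1 Coordination through Arrival Times

**Definition 3 (Reward Automaton)** *A reward automaton consists of a finite set $Q$, an initial distribution, stochastic matrices $P_{+1}$ and $P_{-1}$, and a function $\rho:Q\to[-1,1]$, all rational. For a finite word $w$ over $\{\pm1\}$, $f(w)$ denotes the expected value of $\rho$ after reading $w$.*

Fix a rational $\delta\in(0,1/16]$ and let
$$\varphi=(\tfrac14,\tfrac12,\tfrac34),\qquad u=(1,-2,1),\qquad v=(-1,0,1).$$

We turn a reward automaton into a local process with $4|Q|+5$ states. The first step draws a state from the initial distribution. Round $k=0,1,\dots$ begins at time $4k+1$ in some state $q\in Q$. The agent chooses $\sigma\in\{\pm1\}$, and a fair coin is tossed.

- On heads, the agent draws $q'$ from $P_\sigma(q,\cdot)$ and reaches $q'$ four steps later.
- On tails, the agent *departs*. It reaches the goal $U\in\{1,2,3,4\}$ steps later, where the vector $(\Pr(U\le j))_{j=1,2,3}$ is
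$$F(q,\sigma)=\varphi+\delta\sigma u+\delta^2\rho(q)v.$$

Each coordinate of $F$ is within $2\delta\le1/8$ of the corresponding coordinate of $\varphi$, so this defines a distribution. The coordinates of $u$ sum to zero, as do those of $v$. Hence $E[U]=5/2$, and an agent's expected arrival time does not depend on its policy.

For an infinite word $w=w_0w_1\cdots$, let $w_{<k}$ be its prefix of length $k$. An agent *plays $w$* if it almost surely chooses $w_k$ in every round $k$ that it reaches. Put
$$\Psi(r,r')=\frac{r+r'}2+2\delta^2rr',\qquad K_\delta=\frac{83}8-2\delta^2 .$$

**Lemma 1** *Let the two local processes be built from reward automata with functions $f_1$ and $f_2$, and define*
$$\Lambda(w)=\sum_{k\ge0}4^{-k}\,\Psi\big(f_1(w_{<k}),f_2(w_{<k})\big).$$
*The optimal expected makespan is $K_\delta-\frac{\delta^2}4\max_w\Lambda(w)$. A joint policy is optimal if and only if both agents play the same maximizer of $\Lambda$.*

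**Proof.** The maximum exists because $\Lambda$ is continuous on the compact space $\{\pm1\}^{\mathbb N}$.

Fix a joint policy. For agent $i$, generate the sequence $(q_{ik},\sigma_{ik})_{k\ge0}$ of states and choices that would occur if it never departed. Its departure round $N_i$ is independent of this sequence, and $\Pr(N_i=k)=2^{-k-1}$. Put $a_{ik}=E[\sigma_{ik}]$ and $r_{ik}=E[\rho(q_{ik})]$. We have $\tau_i=4N_i+1+U_i$. Given $N_i=k$, the distribution vector of $U_i$ is
$$F_{ik}=\varphi+\delta a_{ik}u+\delta^2r_{ik}v.$$

If $N_1\ne N_2$, the agent that departs later determines the makespan, and its $U_i$ has conditional mean $5/2$. If $N_1=N_2=k$, independence shows that $\max(U_1,U_2)$ has conditional mean $4-\langle F_{1k},F_{2k}\rangle$. The relevant inner products are
$$\langle\varphi,\varphi\rangle=\tfrac78,\quad \langle\varphi,u\rangle=\langle u,v\rangle=0,\quad \langle\varphi,v\rangle=\tfrac12,\quad \langle u,u\rangle=6,\quad \langle v,v\rangle=2.$$
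Using $E[\max(N_1,N_2)]=5/3$ and $\Pr(N_1=N_2)=1/3$, we obtain
$$E[\max(\tau_1,\tau_2)]=\frac{83}8-\frac{\delta^2}4\sum_{k\ge0}4^{-k}\big(6a_{1k}a_{2k}+\Psi(r_{1k},r_{2k})\big).\tag{1}$$
If both agents play $w$, this equals $K_\delta-\frac{\delta^2}4\Lambda(w)$.

For an arbitrary joint policy, let $w_k$ be the sign of $a_{1k}+a_{2k}$, with ties broken arbitrarily. Let $e_{ik}=\Pr(\sigma_{ik}\ne w_k)$ and $e_k=e_{1k}+e_{2k}$. The choice of $w_k$ gives $e_k\le1$, so
$$a_{1k}a_{2k}=(1-2e_{1k})(1-2e_{2k})\le1-2e_k+e_k^2\le1-e_k.$$
Couple agent $i$'s sequence with a run of its automaton on $w$, so that the two agree until the agent first deviates from $w$. This gives
$$|r_{ik}-f_i(w_{<k})|\le2\sum_{j<k}e_{ij}.$$
On $[-1,1]^2$, the function $\Psi$ is 1-Lipschitz in each argument. Also, $\sum_k4^{-k}\sum_{j<k}e_j=\frac13\sum_j4^{-j}e_j$. Substituting in Equation 1,
$$E[\max(\tau_1,\tau_2)]\ge K_\delta-\frac{\delta^2}4\Lambda(w)+\frac{\delta^2}4\Big(6-\frac23\Big)\sum_k4^{-k}e_k .$$
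Playing $w$ is therefore strictly better than the given policy, unless both agents already play $w$. □

In other words, each agent sees its state but does best to ignore it. Reacting to its own luck would make its choices unpredictable to its partner, which costs more than it gains.

### 3.2 Undecidability and Noncomputability

We use the following result of Blondel and Canterini (2003). For some fixed number of states, it is undecidable whether a given rational probabilistic automaton over two letters accepts some finite word with probability greater than a given rational $\theta\in[0,1]$.

**Theorem 1** *It is undecidable whether two agents can achieve an expected makespan below $K_\delta$. This holds when they control copies of the same local process, with the same initial state, two actions and a bounded number of states.*

**Proof.** Identify the two letters of the probabilistic automaton with $\pm1$. The reward automaton has states $q$, $(q,\text{go})$ and $(q,\text{stop})$ for each original state $q$, and an absorbing sink. It has the original initial distribution.

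From $q$, the sign $+1$ leads to $(q,\text{go})$, where the next sign triggers the original transition from $q$. The sign $-1$ leads from $q$ to $(q,\text{stop})$, which is followed by the sink. Set $\rho(q,\text{stop})=1-\theta$ for accepting $q$ and $\rho(q,\text{stop})=-\theta$ for all other $q$. Elsewhere $\rho=0$.

Along any infinite word, $f(w_{<k})$ is nonzero for at most one $k$. That value is the acceptance probability of the letters supplied before stopping, minus $\theta$. Every finite word can be supplied. Moreover, $\Psi(f,f)=f(1+2\delta^2f)$ has the sign of $f$. Thus $\max_w\Lambda(w)>0$ exactly when some word is accepted with probability above $\theta$, and Lemma 1 applies. □

Undecidability alone leaves open that every instance has a finitely describable solution that we cannot find. The next theorem excludes this. Call a local policy *computable* if an algorithm can approximate its action probabilities, on any given history, to any given precision.

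We need an instance of the infinite Post correspondence problem (Ruohonen, 1985) with no computable solution. Its construction combines the usual encoding of Turing machines with a classical diagonal argument, of the kind used for tilings by Hanf (1974). For a sequence $w$ of pairs of words, $\mathrm{top}(w)$ and $\mathrm{bot}(w)$ denote the concatenations of the first and second components.

**Lemma 2** *There are a finite set $\Gamma$ of pairs of nonempty words and a word $b$ such that the equation $\mathrm{top}(w)=b\,\mathrm{bot}(w)$ has a solution $w\in\Gamma^{\mathbb N}$, but no computable solution.*

**Proof.** Take a nondeterministic one-tape Turing machine that never moves off the left end of its tape and works in stages. In stage $k$ it guesses a bit $x_k$. It then runs each program $e\le k$ on input $e$ for $k$ steps, and halts if some program $e$ outputs $x_e$. An infinite computation exists, since each $x_e$ can be chosen to differ from the output of program $e$ on input $e$, if there is one. No infinite computation is computable, since a program $e$ computing its guesses would output $x_e$ on input $e$.

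Write configurations with the state symbol just before the scanned cell. Let $\sqcup$ be the blank, $q_0$ the initial state, and $b=q_0{\sqcup}\#$. The set $\Gamma$ contains:

- $(a,a)$ for every tape symbol $a$, and $(\#,{\sqcup}\#)$;
- $(qa,\,a'q')$ for every instruction $(q,a)\to(q',a',\text{right})$;
- $(dqa,\,q'da')$ for every instruction $(q,a)\to(q',a',\text{left})$ and every tape symbol $d$.

Suppose $\mathrm{top}(w)=C\#\,\mathrm{bot}(w)$ for a configuration $C$. The symbol $\#$ occurs in only one pair, so some prefix of $w$ has top exactly $C\#$. This prefix uses exactly one instruction. Its bottom is $C'\#$, where $C'$ is a successor of $C$ padded with a blank. The rest of $w$ satisfies the same equation with $C'$ in place of $C$. By induction, every solution spells an infinite computation. Conversely, every infinite computation gives a solution. □

**Theorem 2** *There is a two-agent makespan problem that has an optimal joint policy, but in which both local policies of every optimal joint policy are noncomputable.*

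**Proof.** We build a reward automaton whose maximizers encode the solutions in Lemma 2. Comparing words by a squared numerical difference, and replacing signed matrices by stochastic ones, are standard devices (Turakainen, 1969; Paz, 1971).

Repeat pairs so that $|\Gamma|=2^\ell$. Choose an integer $B\ge12\cdot4^\ell$ large enough to identify the symbols with distinct digits in $\{1,\dots,B-2\}$. Put $\mathrm{val}(d_1d_2\cdots)=\sum_jd_jB^{-j}$. This map is injective on infinite words. For finite $w\in\Gamma^*$, define
$$z=\mathrm{val}(\mathrm{top}(w))-\mathrm{val}(b\,\mathrm{bot}(w)),\qquad x=B^{-|\mathrm{top}(w)|},\qquad y=B^{-|b\,\mathrm{bot}(w)|}.$$
Appending a pair $\gamma$ replaces $(z,x,y)$ by $(z+\alpha x-\beta y,\ \alpha'x,\ \beta'y)$. The coefficients depend only on $\gamma$, with $\alpha,\beta\in[0,1]$ and $\alpha',\beta'\in[0,1/B]$.

Let $\Delta$ be the value of $z^2$ before the last pair of $w$ minus its value afterwards. For the empty sequence, let $\Delta=-z^2$. Define
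$$\xi(w)=(zx,\ zy,\ x^2,\ xy,\ y^2,\ \Delta/B).$$
After $\gamma$ is appended, the new $\Delta$ is $-2z(\alpha x-\beta y)-(\alpha x-\beta y)^2$. Expanding the other five coordinates shows that $\xi(w\gamma)=A^\gamma\xi(w)$ for a rational $6\times6$ matrix $A^\gamma$ whose entries have absolute value at most $2/B$.

The automaton has states $(j,s)$, for $1\le j\le6$ and $s=\pm1$, and an absorbing sink. Writing $\xi^0$ for the vector of the empty sequence, it starts in $(j,\operatorname{sign}\xi^0_j)$ with probability $|\xi^0_j|/6$. On $\gamma$, it moves from $(j,s)$ to $(j',s\cdot\operatorname{sign}A^\gamma_{j'j})$ with probability $4^\ell|A^\gamma_{j'j}|$. These probabilities sum to at most one, and all remaining mass goes to the sink. By induction, after a sequence $w$ of $k$ pairs,
$$\Pr(j,+1)-\Pr(j,-1)=4^{\ell k}\xi_j(w)/6.$$
Each pair is read as a block of $\ell$ signs, using intermediate states. Set $\rho(6,s)=s$, and $\rho=0$ elsewhere.

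Give this automaton to agent 1, and give agent 2 a one-state automaton with $\rho=0$. The values $\Delta$ telescope, so for the sign word encoding $w\in\Gamma^{\mathbb N}$,
$$\Lambda=-\frac{\big(\mathrm{val}(\mathrm{top}(w))-\mathrm{val}(b\,\mathrm{bot}(w))\big)^2}{12B}.$$
The maximizers of $\Lambda$ are exactly the encodings of solutions. By Lemma 1, both agents play such a word in every optimal joint policy. If either local policy were computable, we could read the word off it by following a positive-probability history with no departure. This contradicts Lemma 2. □

The same construction covers every way of charging for travel time. Suppose the team pays $c_{12}$ per step while both agents are travelling, and $c_i$ per step while only agent $i$ is.

**Corollary 1** *Fix nonnegative rationals $c_1,c_2,c_{12}$. If $c_{12}=c_1+c_2$, the optimal expected cost can be computed in polynomial time. Otherwise, deciding whether it is below a given threshold is undecidable, and some instance has optimal policies but no computable one.*

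**Proof.** With $d=c_1+c_2-c_{12}$, the total cost is
$$(c_1-d)\tau_1+(c_2-d)\tau_2+d\max(\tau_1,\tau_2).$$
If $d=0$, there are two separate stochastic shortest path problems. In our constructions $E[\tau_i]$ is constant, so Theorems 1 and 2 cover $d>0$.

For $d<0$, give agent 1 the automaton from either theorem and replace $v$ by $-v$ in its process. Give agent 2 the one-state automaton with $\rho=0$ and replace $u$ by $-u$. This reverses the sign in front of the sum in Equation 1. Minimizing the cost again means maximizing that sum, and both arguments apply with $\Psi(f,0)=f/2$. □

The case $c_1=c_2=0$, $c_{12}=1$ is the time of the first arrival.

### 3.3 The Finite Horizon

The argument for Lemma 5 of Goldman and Zilberstein (2004) has each agent minimize its own cost. This overlooks a trade-off. Suppose a safe route arrives at time $T$, while a shortcut arrives at time 1 with probability $1/2$ and otherwise never arrives. The shortcut saves $c(T-1)/2$ and loses $Jp/2$, where $p$ is the probability that the other agent arrives in time. The best choice thus depends on the other agent. We show that such trade-offs are hard to resolve, using an intermediate problem that is needed again in Section 5.

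**Definition 4 (Sign Problem)** *Two agents control independent acyclic processes in which every run lasts $H\ge1$ steps. Transitions may carry tolls in $[0,1]$, and the final state of agent $i$ carries a sign $x_i\in\{\pm1\}$. The team earns $x_1x_2$ minus the tolls and any communication costs. The optimal expected payoff is denoted by $W$.*

**Lemma 3** *A sign problem can be transformed in polynomial time into:*

1. *a deadline problem with $J=16$, $c=2$ and value $W$ plus a known constant;*
2. *if there are no tolls, a deadline problem with $J=16$, total action cost at most 96 and value $W$ plus a known constant;*
3. *if there are no tolls, a makespan problem with optimal cost $H(\frac{33}8-\frac3{128}W)$.*

*This holds with or without communication. In part 3, the cost of an exchange is multiplied by $3H/128$.*

**Proof.** Give each agent a counter $k\le H$, incremented at each step with probability equal to the toll. The agent could generate this noise privately, so observing it gives no advantage.

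For a positive integer $D$, put $c=12/D$ and $T=2H+D+1$. An agent that finishes with sign $x$ tosses a fair coin. On heads, it reaches the goal at time $H+1+k+D(1+x)/2$. On tails, it reaches the goal at time $T$ if $x=1$, and never if $x=-1$. It succeeds with probability $(3+x)/4$, and its expected cost is a constant plus $6k/D+3x$. With $J=16$, the team's expected payoff is a constant plus
$$x_1x_2-\tfrac6D(k_1+k_2).$$
Take $D=6$ for part 1 and $D=H$ for part 2.

For part 3, an agent with sign $x$ arrives at time $H+HU$, where $U$ has distribution vector $\varphi+xu/16$. By the inner products in Lemma 1, the conditional expected makespan is $H(\frac{33}8-\frac3{128}x_1x_2)$.

In all three cases no decisions remain after time $H$, so later exchanges are useless. □

The next reduction cancels a parabola, as do the hardness proofs for low-rank quadratic programs of Pardalos and Vavasis (1991) and Matsui (1996). It uses the expansion of a parabola in iterates of the tent map (see Yarotsky, 2017).

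**Theorem 3** *Deciding whether a two-agent deadline problem has value at least a given threshold is NP-complete, even for identical agents with $J=16$ and $c=2$.*

**Proof.** When one policy is fixed, the other agent faces a finite-horizon MDP. Hence some optimal pair is deterministic and depends only on local state and time. Such a pair can be guessed and evaluated in polynomial time.

For hardness, we construct a sign problem with identical agents and apply Lemma 3. Let $X_i$ and $C_i$ be the expected sign and the expected total toll of agent $i$. Since $X_1X_2\le(X_1^2+X_2^2)/2$, with equality for equal policies,
$$W=\max_\pi\,(X^2-2C)=\max_{\lambda\in[-1,1]}\big(2V(\lambda)-\lambda^2\big),\qquad V(\lambda)=\max_\pi\,(\lambda X-C).$$
Below, the *value* of a state is its optimal value in the MDP that defines $V(\lambda)$.

Put $y_0=\lambda$, $y_{j+1}=2|y_j|-1$ and $O_j=\sum_{t=1}^j4^{-t}y_t$. All $y_j$ lie in $[-1,1]$. Iterating $y_j^2=(1+y_{j+1})^2/4$ gives
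$$\lambda^2=2O_m+\tfrac13(1-4^{-m})+4^{-m}y_m^2.\tag{2}$$

We first build states $L_j^\pm$ with values $O_j\pm4^{-j}y_j$. The states $L_0^\pm$ are final and have signs $\pm1$. At $L_{j+1}^+$, the agent pays the toll $4^{-j}/2$ and chooses between $L_j^+$ and $L_j^-$. The resulting value is
$$O_j+4^{-j}(|y_j|-\tfrac12)=O_{j+1}+4^{-j-1}y_{j+1}.$$
At $L_{j+1}^-$, a fair coin makes the same choice with no toll. The resulting value is $O_j=O_{j+1}-4^{-j-1}y_{j+1}$.

A fair coin between $L_{j+1}^+$ and a state of value $O_j+\beta$ has value $O_{j+1}+\beta/2$. Repeating this operation gives states with values $O_m\pm2^{-m-j}y_j$ for every $j\le m$.

We reduce from unweighted MAX-CUT (Garey, Johnson, & Stockmeyer, 1976). Let the graph have vertices $1,\dots,\nu$, a nonempty edge set $\mathcal E$ and maximum cut size $\mu$. Put
$$\ell=\lceil\log_2(5|\mathcal E|)\rceil,\qquad m=(\nu+1)\ell,\qquad \epsilon=2^{-m-\nu\ell}.$$
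For each vertex $a$, biased coins between the two states for $j=a\ell$ give states $Z_a^\pm$ with values $O_m\pm\epsilon y_{a\ell}$. The initial state draws a uniform edge. The agent orients it as $(a,b)$, and a fair coin selects $Z_a^+$ or $Z_b^-$. We pad all runs to the same length. By Equation 2,
$$W':=W+\tfrac13(1-4^{-m})=\max_{\lambda\in[-1,1]}\Big(\frac\epsilon{|\mathcal E|}\sum_{\{a,b\}\in \mathcal E}|y_{a\ell}-y_{b\ell}|-4^{-m}y_m^2\Big).$$

As a function of $(y_\ell,\dots,y_{\nu\ell})$, the sum is convex on $[-1,1]^\nu$, so it is at most $2\mu$. Conversely, let $s\in\{\pm1\}^\nu$ describe a maximum cut. Starting from $y_m=1$, define $y_j=\pm(1+y_{j+1})/2$, with sign $s_a$ when $j=a\ell$ and sign $+$ otherwise. This is the orbit of $\lambda=y_0$, and $|y_{a\ell}-s_a|\le2^{1-\ell}$. Since $4^{-m}=\epsilon2^{-\ell}$, the total loss is at most $5\epsilon2^{-\ell}\le\epsilon/|\mathcal E|$. Therefore
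$$2\mu-1\le W'|\mathcal E|/\epsilon\le2\mu,$$
and $\mu\ge k$ if and only if $W'\ge(2k-1)\epsilon/|\mathcal E|$. The construction has polynomial size. □

Thus Lemma 5 of Goldman and Zilberstein (2004) fails unless P = NP. So does their Lemma 6, whose additional hypothesis is vacuous when there is one goal.

## 4. Algorithms for Control without Communication

In this section the number of agents is arbitrary. Let $h_i(s)$ be the least expected time from $s$ to $g_i$, which is computable in polynomial time. For the makespan problem we assume that every $h_i(s_i^0)$ is finite and that at least one is positive. We delete the states with infinite $h_i$ and the actions that can lead to them, since no policy of finite cost uses them.

### 4.1 A Common Deadline

The agents agree on an integer $d$. Each then minimizes $E[\tau_i\mathbf 1(\tau_i>d)]$ on its own. This is done by backward induction:
$$z_i(d,s)=\begin{cases}0&s=g_i\\ d+h_i(s)&s\ne g_i,\end{cases}\qquad z_i(t,s)=\min_a\sum_{s'}P_i(s'\mid s,a)\,z_i(t+1,s').$$
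From time $d$ on, the agent minimizes its expected remaining time. The expected makespan of the resulting silent policy is at most
$$B(d)=d+\sum_iz_i(0,s_i^0).$$
The algorithm tries $d=0,1,\dots$ until $d$ exceeds the least bound found so far, and returns the policy with that bound. Charging only for exceptionally large outcomes is familiar from stochastic load balancing (Kleinberg, Rabani, & Tardos, 2000). Here we must compare with a controller that continually observes all the agents.

**Theorem 4** *Let $C^*$ be the optimal expected makespan with free communication. The algorithm returns a silent policy with expected makespan at most $\frac32(1+\ln3)\,C^*<3.15\,C^*$. It runs in time polynomial in the input size and $C^*$.*

**Proof.** Let $\theta=\frac32C^*$ and $d=\lfloor\theta\rfloor$. For $z\in[0,\infty)^n$, define
$$G(z)=\begin{cases}\theta\big(1-\prod_i(1-z_i/\theta)\big)&\text{if }\max_iz_i\le\theta,\\ \max_iz_i&\text{otherwise.}\end{cases}$$
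This function is nondecreasing and convex in each coordinate separately. Indeed, if the other coordinates are at most $\theta$, it is affine in $z_j\in[0,\theta]$ with slope in $[0,1]$, equals $\theta$ at $z_j=\theta$, and has slope one afterwards. Otherwise it is the maximum of $z_j$ and a constant.

Run any centralized policy, and let $Z_t$ be the vector of the numbers $z_i(t,s_i^t)$. Given the joint history and the joint action, the coordinates of $Z_{t+1}$ are independent, and their means are at least those of $Z_t$. Applying Jensen's inequality one coordinate at a time gives $E[G(Z_{t+1})]\ge E[G(Z_t)]$.

Every coordinate of $Z_d$ is either zero or greater than $\theta$, so $G(Z_d)$ is its largest coordinate. Coordinate $i$ is at most the conditional expectation of $\tau_i$ given the joint history at time $d$. Hence $E[G(Z_d)]\le E[\max_i\tau_i]$. Since the policy was arbitrary, $G(Z_0)\le C^*=\frac23\theta$.

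It follows that all coordinates of $Z_0$ are below $\theta$ and that $\prod_i(1-z_i(0,s_i^0)/\theta)\ge1/3$. Therefore $\sum_iz_i(0,s_i^0)\le\theta\ln3$, and $B(d)\le\theta(1+\ln3)$. If the algorithm stops before trying $d$, it already holds a bound below $d$. In either case it tries $O(C^*)$ deadlines. □

### 4.2 Approximation Schemes

The best silent policy can be approximated arbitrarily well by rounding, in the style of Papadimitriou and Yannakakis (2000).

**Lemma 4** *Suppose agent $i$ chooses a vector $(p_{i1},\dots,p_{ik},c_i)$, with $p_{ij}\in[0,1]$, from a nonempty polytope described by a linear program. Let $J_1,\dots,J_k\ge0$ and $0<\eta\le1/2$. Then $\sum_jJ_j\prod_ip_{ij}-\sum_ic_i$ can be maximized to within $\eta\sum_jJ_j$ in time $(n/\eta)^{O(k)}$ times a polynomial in the input size.*

**Proof.** Use a grid of mesh $\eta/(2n)$ on $[0,1]^k$. For each agent and each grid vector $\lambda$, find the least $c_i$ subject to $p_i\ge\lambda$, if this is feasible. Process the agents in order, multiplying their grid vectors coordinatewise and rounding down after each multiplication. For each rounded product, retain the choices of least total cost. At the end, return the retained choices with the best rounded objective.

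Rounding never overestimates a product. For the optimal choices, the $2n$ roundings lose at most $\eta$ in each coordinate and do not increase the cost. □

**Theorem 5** *Consider silent policies for any number of agents. The deadline problem can be solved to within $\varepsilon J$ in time polynomial in the input size and $1/\varepsilon$. For every fixed $\varepsilon>0$, the makespan problem can be solved to within a factor $1+\varepsilon$ in time polynomial in the input size and the optimal value.*

**Proof.** The state-action frequencies of a finite-horizon MDP form a polytope with a linear description of polynomial size. The first claim is thus Lemma 4 with $k=1$.

For the second, let $\mathrm{OPT}$ be the silent optimum and let $B$ be the bound found in Theorem 4, so that $\mathrm{OPT}\le B\le3.15\,\mathrm{OPT}$. Assume that $1/\varepsilon\ge2$ is an integer. Put $\theta=B/\varepsilon$, $M=\max_i\tau_i$ and
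$$\Phi=\varepsilon B\sum_{j=0}^{\varepsilon^{-2}-1}\Big(1-\prod_i\Pr(\tau_i\le j\varepsilon B)\Big)+\sum_iE[(\tau_i-\theta)^+].$$
The first term lies between $E[\min(M,\theta)]$ and $E[\min(M,\theta)]+\varepsilon B$. In particular, $\Phi\ge E[M]$. If $E[M]\le B$, then $\Pr(M\le\theta)\ge1-\varepsilon$, and independence gives
$$E[(M-\theta)^+]\ge\sum_iE[(\tau_i-\theta)^+]\prod_{l\ne i}\Pr(\tau_l\le\theta)\ge(1-\varepsilon)\sum_iE[(\tau_i-\theta)^+].$$
Hence $\min\Phi\le\mathrm{OPT}/(1-\varepsilon)+\varepsilon B$.

In minimizing $\Phi$, we may assume that each agent minimizes its expected remaining time from time $\lceil\theta\rceil$ on. Lemma 4 then applies with $k=\varepsilon^{-2}$ and $\eta=\varepsilon^2$, and its error is at most $\varepsilon B$. The resulting expected makespan is $(1+O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. □

## 5. Single-goal Control with Communication

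Free communication makes the two-agent problem polynomial, so one might expect cheap communication to make it nearly as easy. We show that it does not.

### 5.1 Exact Optimization

**Theorem 6** *For every rational $\kappa>0$, Theorems 1 and 2 hold with communication at cost $\kappa$, provided $\delta<\kappa/72$.*

**Proof.** It suffices to show that, in the processes of Section 3.1, a policy $\pi$ that communicates with probability $p>0$ is strictly worse than some silent policy. Let $\pi'$ have each agent act as $\pi$ prescribes when no exchange has occurred, and arbitrarily once it would have started one itself.

Couple the two policies so that they agree until the first exchange and use the same departure coins throughout. Generate $U_i$ by applying its inverse distribution function to a uniform variable $\zeta_i\in[0,1]$, drawn at departure and shared by the two runs.

The two values of $\tau_i$ differ by at most 3. They can differ only if an exchange precedes agent $i$'s departure and $\zeta_i$ is within $2\delta$ of $1/4$, $1/2$ or $3/4$. The first event has probability at most $p$ and is independent of $\zeta_i$. The second has probability at most $12\delta$. Silence therefore increases the expected makespan by at most $2\cdot3\cdot12\delta p<\kappa p$, while it saves at least $\kappa p$. □

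### 5.2 The Effect of Communication on Approximation

The lower bounds so far rest on very small differences in value, as Theorem 5 leads one to expect. With costly communication we obtain a constant gap. The reason is that the timing of a message lets the agents compare two large numbers through a single pair of signs.

We use the following consequence of the PCP theorem and parallel repetition (Arora, Lund, Motwani, Sudan, & Szegedy, 1998; Raz, 1998; see Feige, 1998, for regularity). The input is a biregular bipartite graph $(Q_1,Q_2,\mathcal E)$, with a constraint on the labels of the endpoints of each edge. For some fixed label alphabet, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most $1/10$ of the edges.

**Theorem 7** *For two agents with costly communication, it is NP-hard to approximate the optimal cost of the makespan problem within a factor $1+10^{-5}$, even when this cost is polynomially bounded. It is also NP-hard to approximate the value of the deadline problem to within $1/500$, even when $J=16$ and the total action cost is at most 96.*

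**Proof.** We construct a sign problem without tolls in which $W\ge0.51$ for satisfiable instances and $W\le0.505$ for the others. Parts 2 and 3 of Lemma 3 then give the theorem.

Let $p=|\mathcal E|/(|Q_1||Q_2|)$. By taking disjoint copies of the instance, we may assume $p\le1/1000$. Put $\kappa=p/2$ and $R=\lfloor1/(10p)\rfloor$.

*First phase.* There are $R$ rounds of four steps.

1. Each agent $i$ receives a uniform question $q_i\in Q_i$.
2. Each agent chooses a label $a_i$. Agent 1 then receives a uniform number $k\in\{1,\dots,20\}$.
3. Agent 2 chooses a guess $k'\in\{1,\dots,20\}$. Agent 1 receives a bit $e$ that equals one with probability $2p$.
4. Each agent either discards its record and continues, or keeps it and idles until the phase ends.

The records of round $r$ are $(r,q_1,a_1,k,e)$ and $(r,q_2,a_2,k')$. Two records *match* if they have the same round number and at least one of the following holds:

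- (i) $(q_1,q_2)$ is an edge whose constraint is satisfied by $(a_1,a_2)$;
- (ii) $e=1$ and $k=k'$.

*Second phase.* Number the possible records of agent 1 from 1 to $m-2$. Let $I_1$ be the number of the record it kept, or $m-1$ if it kept none. Agent 2 chooses $I_2$, which must be either $m$ or the number of a record matching its own kept record. Thus $I_1=I_2$ is possible only if the kept records match.

Next, independent fair coins set each $t_i$ to $I_i$ or to $2m+1-I_i$. A further $4m+1$ steps follow. Agent 1's sign is drawn by a fair coin in step $2t_1$, and agent 2 chooses its sign in step $2t_2+1$. The two processes are independent and have polynomial size.

If $t_1>t_2$, agent 1's sign is drawn after agent 2 has committed, so $x_1x_2$ has conditional mean zero. If $t_1\le t_2$, one exchange lets agent 2 copy the sign. The four outcomes of the coins give
$$\Pr(t_1\le t_2\mid I_1,I_2)=\tfrac14\big(1+\mathbf 1(I_1\le I_2)+\mathbf 1(I_1\ge I_2)\big)=\tfrac12+\tfrac14\mathbf 1(I_1=I_2).$$
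Consequently, the expected payoff $w$ of any joint policy satisfies
$$4w-2\le\Pr(\text{the kept records match})-2p\,E[\text{number of exchanges}].\tag{3}$$
Equality holds if the agents communicate at the start of the second phase and when agent 1's sign is drawn, and agent 2 copies $I_1$ and $x_1$ whenever it can.

*Satisfiable instances.* The agents use a satisfying labeling and communicate after step 2 of every round they play. Agent 2 guesses $k'=k$. Agent 1 starts another exchange after step 3 if $e=1$. Both then know whether their records match, and they keep the first pair that does. Including the second phase, they use at most $R+3$ exchanges.

Each round produces a match with probability $3p-2p^2$, and $0.099\le Rp\le0.1$. Hence
$$4W-2\ge1-\exp(-0.296)-0.206>0.04.$$

*Other instances.* By averaging, we may assume that the policies are deterministic. Condition on the joint history before step 1 of a round that both agents play. Let $s_1$ and $s_2$ be the probabilities of an exchange after steps 1 and 2.

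Let $\alpha_i$ be the fraction of questions on which agent $i$ starts an exchange after step 1. Then $\alpha_1+\alpha_2\le2s_1$. By biregularity, these questions touch at most a fraction $\alpha_1+\alpha_2$ of the edges. When no exchange occurs, each label is a function of that agent's own question. Therefore
$$\Pr(\text{i})\le p\,(\tfrac1{10}+\alpha_1+\alpha_2)\le\tfrac p{10}+2ps_1.$$
The guess that agent 2 would make without an exchange after step 2 is independent of $k$, so $\Pr(k=k')\le\frac1{20}+s_2$. The bit $e$ is independent of $(k,k')$, which gives
$$\Pr(\text{ii})\le\tfrac p{10}+2ps_2.$$

In every round, the probability of a match thus exceeds $2p$ times the expected number of exchanges by at most $p/5$. This also holds once an agent has stopped playing, since that round can then produce no match. Summing over the rounds in Equation 3 gives $4W-2\le Rp/5\le0.02$. □

Table 1 summarizes the results.

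| Problem | No communication | Costly communication | Free communication |
|---|---|---|---|
| Makespan, exact | Undecidable (Theorem 1) | Undecidable (Theorem 6) | P |
| Makespan, approximate | Factor $1+\varepsilon$ (Theorem 5) | Factor 3.15, but no scheme (Theorems 4, 7) | P |
| Deadline, exact | NP-complete (Theorem 3) | NP-hard (Theorem 7) | P |
| Deadline, approximate | Error $\varepsilon J$ (Theorem 5) | No scheme (Theorem 7) | P |

Table 1: Two independent agents with a single goal. "No scheme" assumes P ≠ NP. The makespan approximations run in time polynomial in the input size and the optimal value.

## 6. Discussion

Independent dynamics, full local observability and a single goal do not make optimal decentralized control tractable, or even decidable. Among objectives that charge for travel time, the only decidable ones are those that split into separate single-agent problems. For each of the others, there is an instance in which no finite-state controller, and indeed no program, is optimal.

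Approximation draws a more useful boundary. The best silent policy can be approximated arbitrarily well for teams of any size. Costly communication removes this possibility already for two agents, so the decision of when to communicate is a source of difficulty in its own right. For the makespan, however, the benefit of communication is bounded: agreeing on one deadline in advance comes within a constant factor of continuous coordination.

Several questions remain. We do not know the worst-case ratio between the silent and centralized makespans, and the constants in Theorems 4 and 7 are far apart. Our makespan algorithms are not polynomial in the input size when expected travel times are exponentially large. Finally, our hard instances use specially designed transition probabilities, and the complexity of restricted dynamics, such as grids with a uniform slip probability, is not settled here.
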